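\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Covert Communication with Different Generalized\\ Gaussian Noises at the Receiver and the Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the dominant term in the number of nats that can be sent covertly over $n$ channel uses when the eavesdropper and the receiver see memoryless generalized Gaussian noise, with arbitrary shape parameters $p$ and $q$ respectively and arbitrary scales. Covertness is measured by relative entropy, and the error probability tends to zero. Earlier results for this family assume that the two noises have the same law. We show that the square-root law holds if, and only if, $q>\frac12$ or $p<2q+\frac12$. In that region we give a variational formula for the scaling constant and evaluate it in several cases. Outside it, the optimal message length grows like $\sqrt{n\ln n}$, like $\sqrt n\ln n$, or like a power of $n$ with exponent between $\frac12$ and $\frac34$ (with a logarithmic correction when $p=\frac32$), and no secret key is needed. There we find the leading constant in closed form, except for $q+1<p<\frac32$, where it is given by a variational formula.
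\end{abstract}

\section{Introduction}
In covert communication, a sender must deliver a message to a receiver while an eavesdropper remains unable to tell that anything was sent. Over the additive white Gaussian noise channel, and over typical discrete memoryless channels (DMCs), the longest such message grows like the square root of the number $n$ of channel uses \cite{bash,wwz,bloch}. For these channels the constant $L$ in this \emph{square-root law} was found by Wang, Wornell, and Zheng \cite{wwz} and by Bloch \cite{bloch}.

Bouette, Luzzi, and Wang \cite{blw23} considered generalized Gaussian noise with shape parameter $p$. They proved that $L\le\sqrt{2/p}$, with equality for $p\in(0,1]$. In \cite{blw24} they extended the upper bound to general noise densities, under integrability assumptions, and gave sufficient conditions for its tightness. Both works assume that the receiver and the eavesdropper face the same noise distribution. Their converses depend on this assumption, because they bound the entropy of the receiver's output through the divergence of that same output from the noise.

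We remove the assumption for the whole generalized Gaussian family. The eavesdropper's noise has shape $p$, the receiver's has shape $q$, and the scales are arbitrary. We find the optimal message length to first order in every case. Table~\ref{tab} lists the orders of growth; the setting of \cite{blw23} lies within its first row. For example, with Gaussian noise at the eavesdropper and $q=\frac14$, the order is $n^{5/8}$. The leading constants are explicit in the last five rows, unless $q+1<p<\frac32$. In that range and in the first row they are given by variational formulas.

\begin{table}[h]
\caption{Growth of the optimal covert message length}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Shape parameters & Order of growth & Leading constant\\ \hline
$q>\frac12$ or $p<2q+\frac12$ & $\sqrt n$ & Theorems \ref{thm:sqrt} and \ref{thm:closed}\\
$q\le\frac12$, $p=2q+\frac12$ & $\sqrt{n\ln n}$ & Theorem \ref{thm:main}(a)\\
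$2q+\frac12<p<\frac32$ & $n^{2(p-q)/(2p+1)}$ & Theorem \ref{thm:main}(b)\\
$q<\frac12$, $p=\frac32$ & $n^{(3-2q)/4}(\ln n)^{-(2q+1)/4}$ & Theorem \ref{thm:main}(c)\\
$q<\frac12$, $p>\frac32$ & $n^{(3-2q)/4}$ & Theorem \ref{thm:main}(d)\\
$q=\frac12$, $p>\frac32$ & $\sqrt n\,\ln n$ & Theorem \ref{thm:main}(e)
\end{tabular}
\end{table}

The square-root law is known to fail when the eavesdropper is uncertain about its noise level \cite{he}, and when the receiver can observe an output that is impossible without transmission \cite{bloch}. Here both noise laws are known and have positive densities. The gain comes from the cusp of the receiver's noise density, which makes small shifts unusually easy to detect. This effect is classical in estimation theory \cite{rao,ih}. Our task is to balance it exactly against the visibility of the same shifts to the eavesdropper, which we do by expressing both through the characteristic function of the input.

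Section~\ref{sec:setup} gives the model and three general lemmas. Section~\ref{sec:sqrt} treats the noise pairs that obey the square-root law, and Section~\ref{sec:beyond}, which contains the main result, treats all the others. Section~\ref{sec:future} lists open questions.

\section{General Setup}\label{sec:setup}
At time $i$ the sender transmits $X_i\in\mathbb R$. The receiver and the eavesdropper observe, respectively,
\begin{equation}\label{eq:channel}
Y_i=X_i+Z_i,\qquad W_i=X_i+N_i .
\end{equation}
The sequences $(N_i)$ and $(Z_i)$ are each independent and identically distributed (i.i.d.), with respective densities
\begin{equation}\label{eq:noise}
f(z)=\frac{p}{2a\Gamma(1/p)}\,e^{-|z/a|^p},\qquad g(z)=\frac{q}{2b\Gamma(1/q)}\,e^{-|z/b|^q},
\end{equation}
where $p,q,a,b>0$. The dependence between the two sequences plays no role. The model of \cite{blw23} is $p=q$ and $a=b=2^{1/p}\alpha$.

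The message is uniform on a set $\mathcal M$. The sender and the receiver may choose their code at random using a shared secret key of any length. Message, key, and noise are independent. For a given $\delta>0$, the law of $W^n$, averaged over the message and the key, must satisfy
\begin{equation}\label{eq:covert}
\KL(P_{W^n}\|P_{N^n})\le\delta ,
\end{equation}
where $\KL$ is relative entropy. Let $K_n(\delta,\epsilon)$ be the largest $\ln|\mathcal M|$ attainable under \eqref{eq:covert} with average error probability at most $\epsilon$. We write $K_n\simeq \omega_n$ if
\[
\lim_{\epsilon\downarrow0}\varliminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\omega_n}
=\lim_{\epsilon\downarrow0}\varlimsup_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\omega_n}=1 .
\]

\subsection{Notation and basic facts}
Put $\langle u,v\rangle_f=\int uv/f$ and $\|u\|_f^2=\langle u,u\rangle_f$, and likewise for $g$. For an input $X$ independent of the noise, let
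\begin{gather*}
I(X)=I(X;X+Z),\qquad D(X)=\KL(P_{X+N}\|P_N),\qquad D_g(X)=\KL(P_{X+Z}\|P_Z),\\
\Delta_X(z)=\E f(z-X)-f(z),\qquad \chi(X)=\|\Delta_X\|_f,\\
m(X)=\E\min\{X^2,1\},\qquad \psi_X(t)=1-\E\cos tX,\qquad X_{[R]}=X\one\{|X|\le R\}.
\end{gather*}
An independent copy of $X$ is denoted $X'$. We shall determine the behavior, as $d\downarrow0$, of
\[
\Phi(d)=\sup\{I(X):D(X)\le d\}.
\]
Since $I$ is concave and $D$ is convex in the input law, and both are invariant under $X\mapsto-X$, symmetric inputs suffice. For bounded $X$,
\begin{equation}\label{eq:golden}
I(X)=\E\kappa(X)-D_g(X),\qquad \kappa(x)\triangleq\KL(P_{x+Z}\|P_Z)=b^{-q}\bigl(\E|Z+x|^q-\E|Z|^q\bigr).
\end{equation}
The letters $C$ and $c$ denote positive constants that depend only on the noise parameters and on any subscripts. Constants in $O(\cdot)$ may depend on all parameters that are held fixed.

\emph{Tails.} For $x>0$ and $u\in\mathbb R$,
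\begin{equation}\label{eq:tail}
\PP\{|N+u|>x\}-\PP\{|N|>x\}=\int_0^{|u|}\bigl(f(x-v)-f(x+v)\bigr)\dd v .
\end{equation}
The integrand is positive, so $|N+u|$ is stochastically increasing in $|u|$. For $R\ge1$, the function $e_R(z)=(1+|z|)^{2p}f((|z|-R)_+)$ satisfies
\begin{equation}\label{eq:env}
\|e_R\|_f^2\le\int\frac{e_R(z)^2}{f(|z|+R)}\dd z<\infty .
\end{equation}

\emph{Fourier transforms.} Throughout the paper,
\[
r=2p+1,\qquad s=2q+1 .
\]
For $0<u<2$ we have
\begin{equation}\label{eq:k}
\int_0^\infty\frac{1-\cos tx}{t^{1+u}}\dd t=k_u|x|^u,\qquad k_u=\frac{\pi}{2\Gamma(1+u)\sin(\pi u/2)} .
\end{equation}
For $p<2$, the transform $\hat f(t)=\E\cos tN$ is a multiple of a symmetric $p$-stable density. It is therefore positive, and $\hat f(t)\sim\pi f(0)k_p^{-1}a^{-p}t^{-1-p}$ as $t\to\infty$ \cite{bg,zolotarev}. The same applies to $\hat g$ for $q<2$. Define
\[
v_f=\frac{\hat f^2}{2\pi f(0)},\qquad v_g=\frac{\hat g^2}{2\pi g(0)},\qquad w(t)=\frac{\hat g(t)}{k_qb^qt^{1+q}},
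\]
and
\begin{equation}\label{eq:AB}
A=\frac{\pi f(0)}{2k_p^2a^{2p}},\qquad B=\frac{\pi g(0)}{2k_q^2b^{2q}},
\end{equation}
where $A$ is defined for $p<2$, and $B$ and $w$ for $q<2$. In these ranges, as $t\to\infty$,
\begin{equation}\label{eq:weights}
v_f(t)\sim At^{-1-r},\qquad v_g(t)\sim Bt^{-1-s},\qquad w(t)\sim2Bt^{-1-s}.
\end{equation}
Moreover, \eqref{eq:golden} and \eqref{eq:k} give
\begin{equation}\label{eq:kappaF}
\kappa(x)=\int_0^\infty(1-\cos tx)\,w(t)\dd t,\qquad q<2 .
\end{equation}

\emph{Derivatives.} If $q>\frac12$, then $g'$ is locally square integrable. With the analogue of \eqref{eq:env} for $g$, this makes $x\mapsto g'(\cdot-x)$ continuous in $\|\cdot\|_g$. Since $\kappa'(x)=-\langle g(\cdot-x),g'\rangle_g$, the even function $\kappa$ is twice continuously differentiable, with $\kappa(0)=0$ and
\begin{equation}\label{eq:J}
\kappa''(0)=J\triangleq\|g'\|_g^2=\frac{q^2\,\Gamma(2-1/q)}{b^2\,\Gamma(1/q)} .
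\end{equation}
Similarly, if $p>\frac32$, then $x\mapsto f''(\cdot-x)$ is continuous in $\|\cdot\|_f$. The even function $H(x)\triangleq\langle f(\cdot-x),f''\rangle_f$ is then twice continuously differentiable, with $H(0)=0$ and
\begin{equation}\label{eq:G}
H''(0)=G\triangleq\|f''\|_f^2=\frac{p^2(p-1)(3p-4)\,\Gamma(2-3/p)}{a^4\,\Gamma(1/p)} .
\end{equation}
Both closed forms follow from $\E|N/a|^u=\Gamma((u+1)/p)/\Gamma(1/p)$ and its analogue for $Z$. Still for $p>\frac32$, the Cauchy--Schwarz inequality and Taylor's formula give
\begin{equation}\label{eq:Hchi}
\E H(X)=\langle\Delta_X,f''\rangle_f\le\sqrt G\,\chi(X),\qquad \chi(\sigma U)\sim\tfrac12\sqrt G\,\sigma^2\quad(\sigma\downarrow0),
\end{equation}
for bounded $X$ and for bounded symmetric $U$ with $\E U^2=1$.

\subsection{Reduction to bounded single-letter inputs}
\begin{lemma}\label{lem:local}
The following hold for symmetric inputs $X$, and also with $g$ in place of $f$.
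\begin{enumerate}
\item $m(X)\le C\sqrt{D(X)}\le C\chi(X)$, and $D(X)\ge\int_0^\infty\psi_X^2v_f$.
\item If $|X|\le R$ and $0<\rho\le1\le R$, then $|\Delta_X(z)|\le C_\rho\, m(X)e_R(z)$ for $|z|\ge\rho$.
\item For fixed $S$, as $m(X)\to0$, we have $\|\Delta_X\one_{|z|\le S}\|_f^2\le(2+o(1))D(X)$.
\item For fixed $R\ge1$ and $\eta>0$, as $m(X)\to0$ with $|X|\le R$,
\[
D(X)\le\bigl(\tfrac12+o(1)\bigr)\chi(X)^2,\qquad D(X)\le(1+\eta)\int_0^\infty\psi_X^2v_f+O\bigl(m(X)^2\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
With $u=f+\Delta_X$, the divergence $D(X)$ is the integral of $u\ln(u/f)-u+f$, and
\begin{equation}\label{eq:pointwise}
\frac{\Delta_X^2}{2\max\{u,f\}}\le u\ln\frac uf-u+f\le\min\Bigl\{\frac{\Delta_X^2}{2\min\{u,f\}},\ \frac{\Delta_X^2}{f}\Bigr\}.
\end{equation}
By Plancherel's theorem, $\int\Delta_X^2/(2f(0))=\int_0^\infty\psi_X^2v_f$.

1) By \eqref{eq:tail} and $f'(1)<0$, we have $\PP\{|X+N|>1\}-\PP\{|N|>1\}\ge c\,m(X)$. Pinsker's inequality gives the first bound. The other two follow from \eqref{eq:pointwise} and $\max\{u,f\}\le f(0)$.

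2) By symmetry, $\Delta_X(z)$ is the average over $x\sim P_X$ of $\frac12(f(z+x)+f(z-x))-f(z)$. For $|x|\le\rho/2$, Taylor's formula bounds the modulus of this expression by $C_\rho x^2e_R(z)$. For $\rho/2<|x|\le R$, the modulus is at most $e_R(z)\le4\rho^{-2}\min\{x^2,1\}e_R(z)$.

3) As $m(X)\to0$, we have $\sup|\Delta_X|\to0$, because $f$ is bounded and uniformly continuous. Thus $u/f\to1$ uniformly on $[-S,S]$, and \eqref{eq:pointwise} applies.

4) Use the first upper bound of \eqref{eq:pointwise} on $[-S,S]$ and the second outside. For $S\ge1$, parts 1) and 2) bound the outer contribution by $C\chi(X)^2\|e_R\one_{|z|>S}\|_f^2$. Since $S$ can be taken large, the first claim follows. For the second, take $S=\rho$ with $f(0)/f(\rho)<1+\eta$ and use part 2) again.
\end{IEEEproof}

The next lemma shows that large input values are useless. This needs care when $q>p$, since $\E\kappa(X)$ can then be infinite while $D(X)$ is small.

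\begin{lemma}\label{lem:trunc}
For every $\eta>0$ there are $R\ge1$ and $d_0>0$ such that every symmetric $X$ with $D(X)\le d\le d_0$ satisfies
\[
I(X)\le I(X_{[R]})+\eta\sqrt d,\qquad \chi(X_{[R]})\le(1+\eta)\sqrt{2d}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\tau(x)$, $Q(x)$, and $Q_1(x)$ be the probabilities that $|X|$, $|N|$, and $|X+N|$ exceed $x$. Choose $x_0\ge1$ and $c_0>0$ such that $Q(x)\le e^{-2c_0x^p}\le\frac14$ for $x\ge x_0$. For such $x$, the quantity \eqref{eq:tail} is at least $\frac14$ when $|u|>x$, so $\tau\le4(Q_1-Q)$. Relative entropy dominates the squared Hellinger distance, so $(\sqrt{Q_1}-\sqrt Q)^2\le d$. Hence
\begin{equation}\label{eq:tau1}
\tau(x)\le8\sqrt{dQ(x)}+4d,\qquad x\ge x_0 .
\end{equation}
The Donsker--Varadhan inequality, applied to the function $c_0x^p\one_{|z|>x}$, gives $c_0x^pQ_1(x)\le d+e^{-c_0x^p}$. Therefore, for small $d$,
\begin{equation}\label{eq:tau2}
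\tau(x)\le Cd\,x^{-p},\qquad x\ge x_d\triangleq d^{-1/(4q)} .
\end{equation}

Fix $R\ge x_0$. Let $g_*$ be the density of $X_{[R]}+Z$, and let $\tilde g(y)=(1-d)g_*(y)+d/(\pi(1+y^2))$. Then $I(X)\le\E\,\KL(g(\cdot-X)\|\tilde g)$. For $|x|\le x_d$ we use $\tilde g\ge(1-d)g_*$, at a cost of at most $2d$. Against $g_*$, the values $|x|\le R$ contribute at most $I(X_{[R]})$. For $|x|>R$, convexity gives $\KL(g(\cdot-x)\|g_*)\le\E\kappa(x-X_{[R]})\le C|x|^q$. For $|x|>x_d$ we instead keep only the Cauchy part of $\tilde g$, which bounds the divergence by $\ln(1/d)+C+2\ln|x|\le C\ln|x|$. Integrating the tail bounds \eqref{eq:tau1} and \eqref{eq:tau2}, we obtain
\begin{align*}
I(X)-I(X_{[R]})&\le2d+C\,\E\bigl[|X|^q;R<|X|\le x_d\bigr]+C\,\E\bigl[\ln|X|;|X|>x_d\bigr]\\
&\le C\sqrt d\,\Bigl(R^q\sqrt{Q(R)}+\int_R^\infty x^{q-1}\sqrt{Q(x)}\dd x\Bigr)+O(d^{3/4}).
\end{align*}
The first claim thus holds for every sufficiently large $R$, once $d$ is small.

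For the second claim, write $\Delta=\Delta_X$, $\tilde\Delta=\Delta_{X_{[R]}}$, and $m=m(X)\le C\sqrt d$. Since $\Delta-\tilde\Delta=\E[f(\cdot-X)-f;|X|>R]$,
\[
-\tau(R)f\le\Delta-\tilde\Delta\le\tau(R)f(0).
\]
In particular $\tilde\Delta\le|\Delta|+me_1$. In the same way $\tilde\Delta\ge\Delta_{X_{[1]}}-mf$, which is at least $-Cme_1$ on $|z|\ge1$ by Lemma~\ref{lem:local}. So, for $1\le S\le S'$,
\[
|\tilde\Delta|\le|\Delta|\one_{|z|\le S'}+\tau(R)f(0)\one_{|z|\le S}+Cm\,e_1\one_{|z|>S}+Cm\,e_R\one_{|z|>S'} .
\]
Take the norm $\|\cdot\|_f$. Choose $S$ so that the third term is at most $\eta\sqrt d/4$. Using \eqref{eq:tau1}, next choose $R$ so that the second term obeys the same bound for small $d$. Then choose $S'$ to do likewise for the fourth. The first term is at most $(1+o(1))\sqrt{2d}$ by part 3) of Lemma~\ref{lem:local}.
\end{IEEEproof}

We now pass from single letters to codes. The converse follows \cite{wwz,blw23}, and the key is removed by soft covering, as in \cite{bloch}.

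\begin{lemma}\label{lem:coding}
Let $\omega$ be a positive function such that, as $d\downarrow0$, we have $\varliminf\omega(d)/\sqrt d>0$ and $\omega(ud)/\omega(d)\to u^\vartheta$ for all $u>0$ and some $\vartheta>0$. Assume the following.
\begin{itemize}
\item[(U)] $\Phi(d)\le(1+o(1))\omega(d)$.
\item[(L)] For each $\lambda\in(0,1)$ there are symmetric inputs $X_d$, bounded uniformly in $d$, with $D(X_d)\le(1+o(1))d$ and $I(X_d)\ge\lambda\omega(d)$ for small $d$.
\end{itemize}
Then $K_n\simeq n\omega(\delta/n)$. If moreover $p>\frac12$ and $\omega(d)/\sqrt d\to\infty$, this remains true for deterministic codes without a key.
\end{lemma}

\begin{IEEEproof}
Given a code, let $\bar X$ have the input law averaged over the message, the key, and time. The chain rule and convexity give $\delta\ge nD(\bar X)$. Fano's inequality and concavity give $(1-\epsilon)\ln|\mathcal M|-\ln2\le I(X^n;Y^n)\le nI(\bar X)$. The converse now follows from (U).

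Fix $\delta'<\delta$ and draw all code symbols independently according to $X=X_{\delta'/n}$, with $|X|\le R$. Averaged over the code, $W^n$ is i.i.d., so \eqref{eq:covert} holds for large $n$. The information density $\imath$ of $(X,X+Z)$ satisfies
\[
\E e^{\imath}=\int\frac{\E[g(y-X)^2]}{\E g(y-X)}\dd y\le\int\sup_{|x|\le R}g(y-x)\dd y=1+2Rg(0).
\]
Hence $\E[\imath^2;\imath>\ln n]=O(n^{-1}\ln^2n)$. For $0<u\le n$ and $n\ge3$ we have $u\ln^2u\le C(u\ln u-u+1)\ln n$. Setting $u=e^\imath$ and integrating against the product of the marginals gives $\E[\imath^2;\imath\le\ln n]\le CI(X)\ln n$. Since $nI(X)$ is at least of order $\sqrt n$, it follows that $n\operatorname{var}(\imath)=o((nI(X))^2)$.

By Shannon's random coding bound \cite{pw}, the average error probability is at most $\PP\{\sum_{j\le n}\imath_j\le\ln|\mathcal M|+n^{1/4}\}+e^{-n^{1/4}}$, where the $\imath_j$ are independent copies of $\imath$. By Chebyshev's inequality this vanishes when $\ln|\mathcal M|\sim\lambda nI(X)$. Letting $\lambda\uparrow1$ and $\delta'\uparrow\delta$ proves the first assertion.

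For the second, let $f_1$ be the density of $X+N$, so that $f_1(z)\ge f(|z|+R)$. By $p>\frac12$, \eqref{eq:env}, and Lemma~\ref{lem:local},
\[
\nu\triangleq\int\frac{\operatorname{var}f(z-X)}{f_1(z)}\dd z\le\E[X^2]\sup_{|u|\le R}\int\frac{f'(z-u)^2}{f(|z|+R)}\dd z=O(n^{-1/2}).
\]
Let $P_{\mathsf C}$ be the law of $W^n$ given the codebook $\mathsf C$. Its expected $\chi^2$-divergence from $f_1^{\otimes n}$ equals $((1+\nu)^n-1)/|\mathcal M|$. This vanishes because $\ln|\mathcal M|/\sqrt n\to\infty$. Therefore
\[
\E\,\KL(P_{\mathsf C}\|f^{\otimes n})=\E\,\KL(P_{\mathsf C}\|f_1^{\otimes n})+nD(X)\le\delta'+o(1).
\]
By Markov's inequality, $\mathsf C$ satisfies \eqref{eq:covert} by itself with probability at least $1-\delta'/\delta-o(1)$, and has error probability at most $\epsilon$ with probability $1-o(1)$. Some codebook has both properties.
\end{IEEEproof}

\section{Noise Pairs That Obey the Square-Root Law}\label{sec:sqrt}
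\subsection{The scaling constant}
The formula below is the counterpart of those for DMCs \cite{wwz,bloch} and for non-coherent fading channels \cite{tsb}.

\begin{theorem}\label{thm:sqrt}
Consider the channel \eqref{eq:channel}--\eqref{eq:noise} under the constraint \eqref{eq:covert}. If $q>\frac12$ or $p<2q+\frac12$, then $K_n\simeq L\sqrt{n\delta}$, where
\begin{equation}\label{eq:L}
L=\sqrt2\,\sup_U\frac{\E\kappa(U)}{\chi(U)}\in(0,\infty).
\end{equation}
The supremum is over bounded symmetric $U$ that are not almost surely zero.
\end{theorem}

\begin{IEEEproof}
For such a $U$, Lemma~\ref{lem:local} gives $0<\chi(U)<\infty$, so $L>0$. Let $X_d$ equal $U$ with probability $\zeta=\sqrt{2d}/\chi(U)$, and $0$ otherwise. Then $\chi(X_d)=\sqrt{2d}$, so $D(X_d)\le(1+o(1))d$. Also $D_g(X_d)=O(\zeta^2)$, so \eqref{eq:golden} gives $I(X_d)\sim\zeta\,\E\kappa(U)$. Thus $\varliminf\Phi(d)/\sqrt d\ge L$, and (L) holds for $\omega(d)=L\sqrt d$ if $L$ is finite. Condition (U) follows from Lemma~\ref{lem:trunc}, because $I(X_{[R]})\le\E\kappa(X_{[R]})\le L\chi(X_{[R]})/\sqrt2$.

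To prove that $L<\infty$, we show that $\Phi(d)=O(\sqrt d)$. By Lemma~\ref{lem:trunc} it is enough to check that $\E\kappa(X)=O(\chi(X))$ for symmetric $X$ with $|X|\le R$, where $R$ is fixed. Note that $\E X^2\le R^2m(X)=O(\chi(X))$. If $q>\frac12$, then $\kappa(x)=O(x^2)$ on $[-R,R]$, and we are done. Otherwise $r<2s\le4$, and \eqref{eq:kappaF} and Lemma~\ref{lem:local} give
\[
\E\kappa(X)=\int_0^\infty\psi_Xw\le O(\E X^2)+\sqrt{D(X)}\,\Bigl(\int_1^\infty\frac{w^2}{v_f}\Bigr)^{1/2}.
\]
The last integrand is $O(t^{r-2s-1})$ by \eqref{eq:weights}, so the integral is finite. Lemma~\ref{lem:coding} completes the proof.
\end{IEEEproof}

\subsection{Closed forms}
\begin{theorem}\label{thm:closed}
The constant \eqref{eq:L} takes the following values.
\begin{enumerate}
\item Let $p=2$ or $p\ge3$. If $\frac12<q\le2$, or if $q=p$ and $b\ge a$, then $L=J\sqrt{2/G}$, with $J$ and $G$ as in \eqref{eq:J} and \eqref{eq:G}.
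\item If $p=q=1$ and $\theta\triangleq a/b\ge\sqrt2-1$, then
\[
L=\theta^2\sqrt{\frac{2(5+\theta)}{(1+\theta)(1+2\theta)}} .
\]
\end{enumerate}
\end{theorem}

The proof uses a comparison of moments, which is needed again in Section~\ref{sec:beyond}.

\begin{lemma}\label{lem:moments}
Let $p>1$ and $M_u(x)=\E|N+x|^u/\E|N|^u$. If $v\ge0$ and $-1<u\le v$, then $M_u(x)\le M_v(x)$ for all $x$. Consequently, $H\ge0$ when $p>\frac32$.
\end{lemma}

\begin{IEEEproof}
We may take $a=1$ and $x>0$. For $z\ge0$ put
\[
F(z)=\frac{f(z-x)+f(z+x)}{2f(z)}=\frac{e^{y_1}+e^{-y_2}}2,\qquad y_1=z^p-|z-x|^p,\quad y_2=(z+x)^p-z^p>0 .
\]
Suppose $F(z)\ge1$. Then $y_1>0$, so $z>x/2$, and
\[
y_1e^{y_1}\ge e^{y_1}-1\ge1-e^{-y_2}\ge y_2e^{-y_2}.
\]
Moreover, $y_1'/y_1\ge(p-1)/z>y_2'/y_2$. This follows from Cauchy's mean value theorem, except for the first inequality when $z<x$, where we use $y_1'\ge pz^{p-1}$ and $y_1\le z^p$. Hence $F'>0$ wherever $F\ge1$.

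Now $F(0)<1$ and $F(z)\to\infty$, while $M_v(x)\ge1$ by \eqref{eq:tail}. So $F-M_v(x)$ changes sign exactly once, from negative to positive, at some $z_0>0$. Since $\int_0^\infty(F-M_v(x))z^vf\dd z=0$,
\[
\int_0^\infty\bigl(F-M_v(x)\bigr)z^uf\dd z=\int_0^\infty\bigl(F-M_v(x)\bigr)\bigl(z^{u-v}-z_0^{u-v}\bigr)z^vf\dd z\le0 ,
\]
which says that $M_u(x)\le M_v(x)$. Finally,
\begin{equation}\label{eq:Hmom}
H(x)=p^2\,\E|N+x|^{2p-2}-p(p-1)\,\E|N+x|^{p-2}
\end{equation}
vanishes at $0$, so it is a positive multiple of $M_{2p-2}-M_{p-2}\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:closed}]
Rescale so that $a=1$.

1) For $p>3$, \eqref{eq:Hmom} gives $H''=c_1M_{2p-4}-c_2M_{p-4}$, with $c_1,c_2\ge0$ and $c_1-c_2=G$. For $p=3$ the same holds with $f(x)/f(0)\le1$ in place of $M_{p-4}$. For $p=2$ the second term is absent. In all cases Lemma~\ref{lem:moments} yields
\[
H''\ge GM_{2p-4}\ge GM_{p-2}\ge G .
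\]
If $\frac12<q<2$, Fatou's lemma in \eqref{eq:kappaF} gives $\int_0^\infty t^2w\le J$, whence $\kappa(x)\le Jx^2/2$. For $q=2$ this holds with equality. If $q=p$ and $b\ge1$, then $\kappa''(x)=JM_{p-2}(x/b)\le JM_{p-2}(x)$ by \eqref{eq:tail}. In each case $\kappa\le(J/G)H$, so \eqref{eq:Hchi} gives $L\le J\sqrt{2/G}$. By \eqref{eq:J} and \eqref{eq:Hchi}, the uniform law on $\{-\sigma,\sigma\}$ approaches this value as $\sigma\downarrow0$.

2) Here $\kappa(x)=\theta|x|+e^{-\theta|x|}-1$. Let $h=\kappa-\kappa''$, that is, $h(x)=\theta|x|+(1-\theta^2)e^{-\theta|x|}-1$. Since $f-f''$ is the Dirac mass at $0$, we have $f*h=\kappa$. Hence $\E h(N)=0$ and $\E\kappa(U)=\langle\Delta_U,hf\rangle_f\le\chi(U)\|hf\|_f$. As $|N|$ is standard exponential,
\[
\|hf\|_f^2=\theta^2\Bigl(1-\frac{2(1-\theta)}{1+\theta}+\frac{(1-\theta)^2}{1+2\theta}\Bigr)=\frac{\theta^4(5+\theta)}{(1+\theta)(1+2\theta)} .
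\]
This proves the upper bound. For equality, write $hf=f*\mu$ with $\mu=hf-(hf)''$. The finite signed measure $\mu$ has total mass zero. It consists of an atom at $0$ and the density $\theta\bigl(2-(2+\theta)(1-\theta^2)e^{-\theta|x|}\bigr)f(x)$, which is nonnegative for $\theta\ge\sqrt2-1$. Let $U$ have this density, normalized. Then $\Delta_U$ is a positive multiple of $hf$, so $U$ attains the bound. By dominated convergence, $\chi(U_{[R]})\to\chi(U)$ and $\E\kappa(U_{[R]})\to\E\kappa(U)$ as $R\to\infty$.
\end{IEEEproof}

\begin{remark}
If $f=g$, then $\E\kappa(U)=\int|z/a|^p\Delta_U\le\chi(U)/\sqrt p$, because $|N/a|^p$ has variance $1/p$. So \eqref{eq:L} recovers the bound $L\le\sqrt{2/p}$ of \cite{blw23}, which is shown there to be tight for $p\le1$. For $p\ge3$ it is not tight. Indeed, $J$ is then the covariance of $|N/a|^p$ and $f''(N)/f(N)$, which are not affinely related, so $J<\sqrt{G/p}$. For $p=4$, Theorem~\ref{thm:closed} gives $L\approx0.585$, whereas $\sqrt{2/p}\approx0.707$.
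\end{remark}

\section{Noise Pairs That Break the Square-Root Law}\label{sec:beyond}
We turn to the remaining parameters, $q\le\frac12$ and $p\ge2q+\frac12$. Equivalently, $1<s\le2$ and $r\ge2s$. For symmetric $X$ and $T\ge0$, define
\[
\cI_T(X)=\int_T^\infty\frac{\psi_X(2-\psi_X)}{t^{1+s}}\dd t,\qquad \cD_T(X)=\int_T^\infty\frac{\psi_X^2}{t^{1+r}}\dd t .
\]
For $2s<r<4$ and for $s<2$, respectively, let
\begin{equation}\label{eq:Lambda}
\Lambda=\sup_U\frac{\cI_0(U)}{\cD_0(U)^{s/r}},\qquad
\mu_s=\frac4{\sqrt\pi}\,(4-s)^{s/2-1}\,\Gamma\Bigl(\frac{s+1}2\Bigr)\Gamma\Bigl(2-\frac s2\Bigr),
\end{equation}
where the supremum is over symmetric $U$ with $0<\cD_0(U)<\infty$. Recall $k_s$, $A$, $B$, and $G$ from \eqref{eq:k}, \eqref{eq:AB}, and \eqref{eq:G}.

\begin{theorem}\label{thm:main}
Consider the channel \eqref{eq:channel}--\eqref{eq:noise} under the constraint \eqref{eq:covert}, with $q\le\frac12$, $p\ge2q+\frac12$, and any $a,b>0$. Then $K_n\simeq n\,\omega(\delta/n)$, where, writing $\ell=\ln(1/d)$,
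\[
\omega(d)=\left\{
\begin{array}{lll}
2B\sqrt{d\ell/(rA)}, & p=2q+\frac12, & \text{(a)}\\[3pt]
B\Lambda\,(d/A)^{s/r}, & 2q+\frac12<p<\frac32, & \text{(b)}\\[3pt]
Bk_s\mu_s\,\bigl(16d/(A\ell)\bigr)^{s/4},\quad & q<\frac12,\ p=\frac32, & \text{(c)}\\[3pt]
Bk_s\mu_s\,(8d/G)^{s/4}, & q<\frac12,\ p>\frac32, & \text{(d)}\\[3pt]
B\ell\sqrt{d/(2G)}, & q=\frac12,\ p>\frac32. & \text{(e)}
\end{array}\right.
\]
The same holds if only deterministic codes without a key are allowed. In case (b), with $\gamma=r-s=2(p-q)$,
\begin{equation}\label{eq:Lambdavalue}
0<\Lambda\le r\,s^{-s/r}\Bigl(\frac{\pi}{\gamma^2\sin(\pi s/\gamma)}\Bigr)^{\gamma/r},
\end{equation}
with equality on the right if $p\le q+1$.
\end{theorem}

In all five cases $p>\frac12$, $\omega(d)/\sqrt d\to\infty$, and $\omega$ has the scaling property required in Lemma~\ref{lem:coding}. Apart from \eqref{eq:Lambdavalue}, we therefore only need to prove (U) and (L). Two lemmas prepare for this. The first relates $I$ and $D$ to $\cI$ and $\cD$. We write $\sigma^2=\E X^2$ and use repeatedly that
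\begin{equation}\label{eq:psi}
0\le\psi_X(t)\le\min\{\sigma^2t^2/2,\,2\},\qquad 0\le\psi_X-\psi_{X_{[\rho]}}\le2\,\PP\{|X|>\rho\}.
\end{equation}
Since $\psi_X(2-\psi_X)=\psi_{X-X'}$, formula \eqref{eq:k} also gives
\begin{equation}\label{eq:energy}
\cI_0(X)=k_s\,\E|X-X'|^s=\cI_1(X)+O(\sigma^2),\qquad s<2 .
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $q\le\frac12$, and fix $R\ge1$ and $\eta>0$. For symmetric $X$ with $|X|\le R$, as $\sigma\to0$,
\begin{equation}\label{eq:Iapprox}
|I(X)-B\cI_1(X)|\le\eta\,\cI_1(X)+O(\sigma^2).
\end{equation}
If also $p\le\frac32$, there is a $T\ge1$, independent of $X$, such that
\begin{equation}\label{eq:Dapprox}
(A-\eta)\cD_T(X)\le D(X)\le(A+\eta)\cD_1(X)+O(\sigma^4).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:psi}, a bounded range of frequencies contributes $O(\sigma^2)$ to $\int\psi_Xw$ and to $\cI_1(X)$. It contributes $O(\sigma^4)$ to $\int\psi_X^2v_f$, to $\int\psi_X^2v_g$, and to $\cD_1(X)$. Thus \eqref{eq:Dapprox} follows from \eqref{eq:weights} and parts 1) and 4) of Lemma~\ref{lem:local}.

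Next, $I(X)=\int_0^\infty\psi_Xw-D_g(X)$ by \eqref{eq:golden} and \eqref{eq:kappaF}. Apply the same argument to both terms and use $\psi_X^2\le2\psi_X$. This gives
\[
|I(X)-B\cI_1(X)|\le\eta\int_1^\infty\psi_X\,t^{-1-s}\dd t+O(\sigma^2).
\]
It remains to bound the last integral by $\cI_1(X)+O(\sigma^2)$. For $s<2$ it is at most $k_s\E|X|^s\le k_s\E|X-X'|^s$, by Jensen's inequality, and \eqref{eq:energy} applies. For $s=2$ it is enough to note that $\int_0^\infty\psi_X^2t^{-3}\dd t=O(\sigma^2)$ by \eqref{eq:psi}.
\end{IEEEproof}

The second lemma identifies the best inputs. Its second part is a rescaled form of a known result on one-dimensional interaction energies; see Frank \cite{frank} and Carrillo and Huang \cite{ch}. We include a short proof to fix the constant.

\begin{lemma}\label{lem:extremal}
\begin{enumerate}
\item If $2s<r<4$, then \eqref{eq:Lambdavalue} holds, with equality if $\gamma\le2$.
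\item If $1<s<2$, every bounded symmetric $X$ satisfies $\E|X-X'|^s\le\mu_s(\E X^2)^{s/2}$. Equality holds for the multiples of a variable $U_s$ with density proportional to $(1-u^2)^{(1-s)/2}$ on $(-1,1)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) Every bounded, symmetric, nonzero $U$ is admissible in \eqref{eq:Lambda}, so $\Lambda>0$. For fixed $t$, the quadratic $\psi(2-\psi)-t^{-\gamma}\psi^2$ is maximized at $\psi_*=t^\gamma/(1+t^\gamma)$, and its maximum equals $\psi_*$. Since $\gamma>s$,
\begin{equation}\label{eq:quadratic}
\cI_0(U)-\cD_0(U)\le\Pi\triangleq\int_0^\infty\frac{t^{\gamma-s-1}}{1+t^\gamma}\dd t=\frac{\pi}{\gamma\sin(\pi s/\gamma)} .
\end{equation}
The ratio in \eqref{eq:Lambda} is invariant under scaling of $U$, so we may assume that $\cD_0(U)=s\Pi/\gamma$. Then $\cI_0(U)\le r\Pi/\gamma$, which is \eqref{eq:Lambdavalue}.

For $\gamma\le2$, the function $1/(1+|t|^\gamma)$ is the characteristic function of the \emph{Linnik law} of index $\gamma$. This is the law of $E^{1/\gamma}S$, with $E$ standard exponential and $S$ an independent symmetric $\gamma$-stable variable \cite{devroye}. It has $\psi_U=\psi_*$, hence equality in \eqref{eq:quadratic}. It also has $\cD_0(U)=\int_0^\infty t^{\gamma-s-1}(1+t^\gamma)^{-2}\dd t=s\Pi/\gamma$.

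2) Let $\Psi(x)=\E|x-U_s|^s$. Beta integrals give
\[
\E U_s^2=\frac1{4-s},\qquad\Psi(0)=\frac{\Gamma(\frac{s+1}2)\Gamma(2-\frac s2)}{\sqrt\pi},\qquad\Psi''(0)=2s\Psi(0).
\]
A classical identity \cite{ps} states that $\int_{-1}^1|x-u|^{s-2}(1-u^2)^{(1-s)/2}\dd u$ is constant for $x\in[-1,1]$. Outside this interval the integral clearly decreases in $|x|$. It is a positive multiple of $\Psi''(x)$, so $\Psi(x)\le\Psi(0)(1+sx^2)$, with equality on $[-1,1]$.

Scale $X$ so that $\E X^2=\E U_s^2$. Then $\E\Psi(X)\le\E\Psi(U_s)$. By \eqref{eq:k},
\[
2\,\E\Psi(X)-\E|X-X'|^s-\E\Psi(U_s)=\frac1{k_s}\int_0^\infty\frac{(\psi_X-\psi_{U_s})^2}{t^{1+s}}\dd t\ge0 .
\]
Hence $\E|X-X'|^s\le\E\Psi(U_s)=4\Psi(0)/(4-s)=\mu_s(\E X^2)^{s/2}$, with equality for $X=U_s$.
\end{IEEEproof}

\subsection{An upper bound}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, condition (U)]
By Lemma~\ref{lem:trunc} and the scaling property of $\omega$, it suffices to fix $R$ and to show that $I(X)\le(1+o(1))\omega(d)$, uniformly over symmetric $X$ with $|X|\le R$ and $\chi(X)^2\le2d$. By Lemma~\ref{lem:local}, such inputs satisfy
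\[
\sigma^2=O(\sqrt d),\qquad D(X)\le(1+o(1))d .
\]
Terms of order $\sqrt d$ are negligible against $\omega(d)$. By \eqref{eq:Iapprox}, we thus need to prove that $B\cI_1(X)\le(1+o(1))\omega(d)$.

Fix a small $\eta>0$, which is sent to zero after $d$. If $p\le\frac32$, then \eqref{eq:Dapprox} provides a fixed $T\ge1$ such that, for small $d$,
\begin{equation}\label{eq:budget}
\cD_T(X)\le(1+\eta)\,d/A,\qquad \cI_1(X)=\cI_T(X)+O(\sqrt d).
\end{equation}

\emph{Case (a).} Here $r=2s$. Let $t_d=d^{-1/r}$. Bound $\psi_X(2-\psi_X)$ by $2\psi_X$ below $t_d$ and by $1$ above it. The Cauchy--Schwarz inequality gives
\[
\cI_T(X)\le2\Bigl(\cD_T(X)\int_T^{t_d}\frac{\mathrm dt}t\Bigr)^{1/2}+\frac{t_d^{-s}}s\le2\sqrt{\frac{(1+\eta)d\ell}{rA}}+\sqrt d .
\]

\emph{Case (b).} The bound \eqref{eq:budget} omits the frequencies below $T$, which we control by a second truncation. Let $V=X_{[\rho]}$ with a fixed $\rho\le1/(2T)$. Since $\PP\{|X|>\rho\}=O(\sqrt d)$, \eqref{eq:psi} gives
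\[
\cI_T(X)\le\cI_0(V)+O(\sqrt d),\qquad\cD_T(V)\le\cD_T(X).
\]
On $[1/(2\rho),1/\rho]$ we have $\psi_V(t)\ge t^2\,\E V^2/3$, so \eqref{eq:budget} implies $(\E V^2)^2\le C\rho^{4-r}d$. Therefore
\[
\int_0^T\frac{\psi_V^2}{t^{1+r}}\dd t\le\frac{(\E V^2)^2\,T^{4-r}}{4(4-r)}\le C(\rho T)^{4-r}d .
\]
As $r<4$, a small enough $\rho$ ensures that $\cD_0(V)\le(1+2\eta)d/A$. By the definition of $\Lambda$, it follows that $\cI_0(V)\le\Lambda((1+2\eta)d/A)^{s/r}$.

\emph{Case (c).} Here $r=4$. For any $\rho>0$ and $V=X_{[\rho]}$, we have $\E|X-V|^s\le\rho^{s-2}\sigma^2$. So \eqref{eq:energy}, Minkowski's inequality, and Lemma~\ref{lem:extremal} give, whenever $s<2$,
\begin{equation}\label{eq:mink}
\cI_1(X)\le k_s\Bigl(\mu_s^{1/s}\sqrt{\E V^2}+2\,(\rho^{s-2}\sigma^2)^{1/s}\Bigr)^s .
\end{equation}
Take $\rho=d^{1/4-\eta}$. For $t\le\eta/\rho$ we have $\psi_X(t)\ge(1-\eta)t^2\,\E V^2/2$, so
\[
\cD_T(X)\ge\tfrac14(1-\eta)^2(\E V^2)^2\Bigl(\bigl(\tfrac14-\eta\bigr)\ell-\ln\frac T\eta\Bigr).
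\]
With \eqref{eq:budget}, this yields
\[
(\E V^2)^2\le\frac{1+\eta+o(1)}{(1-\eta)^2(1-4\eta)}\cdot\frac{16d}{A\ell}.
\]
Moreover, $\rho^{s-2}\sigma^2=O(d^{s/4+\eta(2-s)})=o(\omega(d))$. Inserting both estimates into \eqref{eq:mink} gives the claim.

\emph{Cases (d) and (e).} Fix $\rho$ such that $H(x)\ge(1-\eta)Gx^2/2$ for $|x|\le\rho$, and let $V=X_{[\rho]}$. By Lemma~\ref{lem:moments}, $H$ is nonnegative everywhere, so larger input values cannot offset the contribution of small ones. Hence \eqref{eq:Hchi} gives
\[
\E V^2\le\bar\sigma^2\triangleq\frac1{1-\eta}\sqrt{\frac{8d}G}.
\]
In case (d) we conclude by \eqref{eq:mink}, since $\rho^{s-2}\sigma^2=O(\sqrt d)$. In case (e), where $s=2$, \eqref{eq:psi} gives
\[
\cI_1(X)\le2\int_1^\infty\frac{\min\{\bar\sigma^2t^2/2,\,2\}}{t^3}\dd t+O(\sqrt d)=\frac{\bar\sigma^2\ell}4+O(\sqrt d),
\]
and $B\bar\sigma^2\ell/4=\omega(d)/(1-\eta)$.
\end{IEEEproof}

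\subsection{A matching lower bound}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, condition (L)]
In cases (a) and (b) we take $X=(\xi U)_{[1]}$, for a fixed symmetric $U$ and a scale $\xi\downarrow0$ depending on $d$. Since $1-(\sin x)/x\ge c\min\{x^2,1\}$,
\begin{equation}\label{eq:mxi}
\sigma^2\le m(\xi U)\le C\int_0^1\psi_U(\xi t)\dd t .
\end{equation}
By \eqref{eq:psi} and a change of variables,
\begin{equation}\label{eq:scaled}
\cD_1(X)\le\xi^r\cD_\xi(U),\qquad\cI_1(X)\ge\xi^s\cI_\xi(U)-4m(\xi U).
\end{equation}

\emph{Case (a).} Let $U$ have the Linnik law of index $s\le2$, so that $\psi_U(t)=t^s/(1+t^s)$ for $t\ge0$. Then
\[
m(\xi U)=O(\xi^s),\qquad\cD_\xi(U)\sim\ln(1/\xi),\qquad\cI_\xi(U)\sim2\ln(1/\xi).
\]
Choose $\xi^r=rd/(A\ell)$. Then $\ln(1/\xi)\sim\ell/r$ and $\sigma^4=o(d)$. By Lemma~\ref{lem:fourier} and \eqref{eq:scaled}, we have $D(X)\le(1+o(1))d$ and
\[
I(X)\ge(1-o(1))\,2B\xi^s\ell/r=(1-o(1))\,\omega(d).
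\]

\emph{Case (b).} Choose $U$ whose ratio in \eqref{eq:Lambda} exceeds $\lambda\Lambda$. If $p\le q+1$, the Linnik law of index $\gamma$ serves for every $\lambda$. Set $\xi^r=d/(A\cD_0(U))$. By \eqref{eq:mxi} and the Cauchy--Schwarz inequality,
\[
m(\xi U)^2\le C\int_0^1\frac{\psi_U(\xi t)^2}{t^{1+r}}\dd t=C\xi^r\bigl(\cD_0(U)-\cD_\xi(U)\bigr)=o(d).
\]
Lemma~\ref{lem:fourier} and \eqref{eq:scaled} give $D(X)\le(1+o(1))d$ and $I(X)\ge(1-o(1))B\xi^s\cI_0(U)$. The latter exceeds $\lambda\omega(d)$ for small $d$.

\emph{Cases (c), (d), and (e).} Take $X=\sigma U$. Here $U=\sqrt{4-s}\,U_s$ if $s<2$, and $U$ is uniform on $\{-1,1\}$ if $s=2$, so that $\E U^2=1$.

In case (c), choose $\sigma^4=16d/(A\ell)$. By \eqref{eq:psi},
\[
\cD_1(X)\le\tfrac14\sigma^4\ln(1/\sigma)+O(\sigma^4)\sim d/A ,
\]
so $D(X)\le(1+o(1))d$ by \eqref{eq:Dapprox}. In cases (d) and (e), choose $\sigma^4=8d/G$. Then $\chi(X)^2\sim2d$ by \eqref{eq:Hchi}, and Lemma~\ref{lem:local} gives the same bound on $D(X)$.

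If $s<2$, then \eqref{eq:energy}, \eqref{eq:Iapprox}, and Lemma~\ref{lem:extremal} give $I(X)\sim Bk_s\mu_s\sigma^s=\omega(d)$. If $s=2$, then
\[
\cI_1(X)=\int_1^\infty\frac{\sin^2\sigma t}{t^3}\dd t\sim\sigma^2\ln\frac1\sigma\sim\frac{\sigma^2\ell}4 ,
\]
so again $I(X)\sim\omega(d)$. Together with the upper bound, Lemma~\ref{lem:coding}, and Lemma~\ref{lem:extremal}, this proves Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
All three theorems remain valid if both noise vectors are multiplied by the same known invertible $n\times n$ matrix. As in \cite[Theorem~1 and Remark~1]{blw23}, multiplying the codewords by that matrix preserves both the error probability and the divergence.
\end{remark}

\section{Future Work}\label{sec:future}
Two constants are characterized here without being fully evaluated. The first is $\Lambda$ for $q+1<p<\frac32$, where the pointwise optimizer $1/(1+|t|^\gamma)$ is no longer a characteristic function. The second is \eqref{eq:L} outside the cases covered by Theorem~\ref{thm:closed} and \cite{blw23}, for instance for identical noises with $p\in(1,2)\cup(2,3)$. We have also not determined the key length needed in the square-root regime. Finally, the proof of Theorem~\ref{thm:main} is driven by the decay of the noise characteristic functions, which suggests looking for the same thresholds among other densities with isolated cusps.

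\end{document}
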